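\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\andn}{\mathrm{AND}_n}
\newcommand{\orn}{\mathrm{OR}_n}

\title{Short Proofs That (1+1) Genetic Programming Evolves\\ Boolean Conjunctions and Disjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doerr, Lissovoi and Oliveto have shown that a simple GP system with both AND and OR in its function set evolves the conjunction or disjunction of $n$ variables. We give short, elementary proofs of both of their main results. With the complete truth table, one potential function with constant additive drift shows that the target is found in $O(\ell n\log^2 n)$ expected iterations. This holds for every tree size limit $\ell\ge n$, whereas the earlier proof assumes $\ell=(1+c)n$ for a constant $c>0$. With sampled training sets of polynomial size, we show that the stopping rule itself keeps harmful mutations out of the tree. It follows, by one argument that applies with or without negated literals, that any polynomially small generalisation error is reached in $O(\log n)$ iterations with probability $1-O(\log^2(n)/n)$.
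\end{abstract}

\section{Introduction}

Genetic Programming (GP) searches for a program by repeatedly modifying syntax trees and keeping those which best reproduce a desired behaviour \citep{Koza}. Its runtime analysis has concentrated on minimal systems such as RLS-GP, which maintains a single tree and mutates it once per iteration \citep{DNO}. \citet{MO} and \citet{LO} showed that such systems evolve conjunctions efficiently when AND is the only available function. More recently, \citet{DKO} obtained polynomial bounds for Cartesian GP with the same function set.

\citet{DLO19,DLO23} allowed both AND and OR, gave the mutation operator the ability to delete subtrees, and limited the trees to $\ell$ leaves. They proved two main results about the targets $\andn$ and $\orn$.\footnote{The numbers of their statements refer to the arXiv version of \citet{DLO23}.} First, with the complete truth table and $\ell=(1+c)n$, the expected runtime is $O(\ell n\log^2n)$ (their Theorems~4 and~5). Second, with a polynomial sample of inputs in each iteration, a program with polynomially small generalisation error is returned within $O(\log n)$ iterations with probability $1-O(\log^2(n)/n)$, even if negated literals are available (their Theorems~6 and~7). We know of no other proofs of these results. In this paper we simplify both.

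The original proof of the first result develops a super-multiplicative drift theorem to bound the number of iterations spent below the size limit. It then uses the Azuma--Hoeffding inequality to show that these make up a constant fraction of all iterations, and joins the two estimates by Markov's inequality and a restart argument. We replace these steps with one potential function that drops by at least $1/6$ in expectation in every iteration. The proof also covers the whole range $\ell\ge n$ named in their abstract, including the limits $\ell=n$ and $\ell=n+1$, which they examined experimentally.

The original proof of the second result tracks the \emph{expected} sampled error against an auxiliary threshold. Chernoff bounds show that harmful mutations are rejected above this threshold, that the threshold is reached quickly, and that the run stops below it. Negations need a further argument. We look at the \emph{observed} error instead. A run continues only if many sampled inputs are misclassified, and each input misclassified by a harmful offspring exposes it with probability at least $1/3$. The auxiliary threshold and these concentration bounds then become unnecessary. Moreover, the target may be replaced by the constant false function, after which the signs of the literals play no role.

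Several ingredients come from \citet{DLO23}: counting inputs by their number of false variables, weighting deletions by the size of the deleted subtree, excluding repeated variables and exceptional inputs by union bounds, and the tail estimate which rules out stopping too early. Potentials that add the tree size to a weighted fitness term were used by \citet{DKLL} for other GP problems. Our rescaling of the fitness is the standard one behind variable drift \citep{MRC,Johannsen}, which \citet{DLO23} mention as an alternative to their drift theorem. The new elements are the potential~\eqref{eq:potential}, in particular its last term, and the use of the stopping rule through Lemma~\ref{lem:harmful}. The only result we import is the additive drift theorem.

\section{Preliminaries}

Let $n\ge2$. The target function is $\andn=x_1\wedge\dots\wedge x_n$ or $\orn=x_1\vee\dots\vee x_n$. A program is a binary tree $X$ with inner nodes from $F=\{\mathrm{AND},\mathrm{OR}\}$ and leaves from a set $L$ of literals. We write $|X|$ for its number of leaves, so that it has $2|X|-1$ nodes. An input \emph{satisfies} $X$ if $X$ evaluates to true on it. Logarithms to base 2 are denoted by $\lg$.

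In each iteration, RLS-GP draws a literal $l\in L$, a function $g\in F$ and one of the following three operations, independently and uniformly. It applies the operation to the current tree $X$ (the parent) to obtain an offspring $X'$.
\begin{itemize}
\item \emph{Insertion.} The subtree at a uniformly chosen node is replaced by a $g$-node whose children, in random order, are that subtree and the leaf $l$.
\item \emph{Deletion.} The subtree at a uniformly chosen node is removed, and its sibling takes the place of its parent node. If the root is chosen, nothing changes.
\item \emph{Substitution.} A uniformly chosen leaf is replaced by $l$.
\end{itemize}
This is HVL-Prime mutation with subtree deletion. The offspring is \emph{accepted}, and becomes the current tree, if $|X'|\le\ell$ and $f(X')\le f(X)$. Here $\ell$ is an integer, and $f$ counts the inputs in the training set on which a tree disagrees with the target. The run starts with the empty tree, which the first iteration replaces by the single leaf $l$.

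It suffices to consider $\andn$. Indeed, exchanging AND and OR throughout a tree $X$ gives, by De Morgan's laws, a tree $X^*$ with $X^*(\overline y)=\neg X(y)$, where $\overline y$ is the complement of the input $y$. Thus $X$ disagrees with $\andn$ on $y$ exactly when $X^*$ disagrees with $\orn$ on $\overline y$. Mutation treats AND and OR alike, and complementation preserves both the complete truth table and the uniform distribution. Runtimes and errors therefore have the same distribution for the two targets.

\begin{theorem}[Additive drift; \citealp{HY}]\label{thm:drift}
Let $\Phi$ be a non-negative function on the states of a finite Markov chain. Suppose that, from every state outside a target set, one step decreases $\Phi$ by at least $\delta>0$ in expectation. Then the expected time to reach the target set from a state $X$ is at most $\Phi(X)/\delta$.
\end{theorem}

The theorem is often stated with $\Phi=0$ on the target set. This makes no difference, since setting $\Phi$ to zero there can only increase the drift.

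\section{Complete truth table}

In this section $L=\{x_1,\dots,x_n\}$, and the training set consists of all $2^n$ inputs. Let $m(X)$ be the number of inputs that satisfy $X$. The all-true input is always one of them, so $f(X)=m(X)-1$ on $\andn$. In particular, $m$ never increases during a run. We set
\[
\lambda=\ln(n+1)\qquad\text{and}\qquad \psi(X)=\ln\bigl(1+\ln m(X)\bigr),
\]
and note that $0\le\psi(X)\le\lambda$. We first measure the progress made by conjoining a variable to the tree.

\begin{lemma}\label{lem:progress}
If $m(X)\ge2$, then $\displaystyle\sum_{i=1}^n\bigl(\psi(X)-\psi(X\wedge x_i)\bigr)\ge\frac1{5\lambda}$.
\end{lemma}

\begin{proof}
Write $m=m(X)$, and let $z_1\le\dots\le z_m$ be the numbers of false variables in the satisfying inputs. At most $(n+1)^z$ inputs have $z$ or fewer false variables, so $z_j\ge(\ln j)/\lambda$. The $j$-th input fails to satisfy $X\wedge x_i$ for exactly $z_j$ values of $i$. Using $m!\ge m^{m/2}$, we obtain
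\[
\sum_{i=1}^n\bigl(m-m(X\wedge x_i)\bigr)=\sum_{j=1}^m z_j\ge\frac{\ln m!}{\lambda}\ge\frac{m\ln m}{2\lambda}.
\]
The function $u\mapsto\ln(1+\ln u)$ is concave on $[1,\infty)$ and has slope $1/(m(1+\ln m))$ at $m$. Hence the sum in the lemma is at least $\frac1{2\lambda}\cdot\frac{\ln m}{1+\ln m}$. This is at least $\frac1{5\lambda}$ because $\ln m\ge\ln2>2/3$.
\end{proof}

Call a node a \emph{top node} if none of its proper ancestors is an OR, and let $a(X)\ge1$ be the number of top nodes of $X$. Inserting $x_i$ with an AND at any top node gives a tree that computes $X\wedge x_i$. So if there are many top nodes, useful insertions are frequent. If there are few, most leaves lie below an OR, and a tree at the size limit shrinks quickly. The potential in the next proof balances these two effects.

\begin{theorem}\label{thm:complete}
Let $F=\{\mathrm{AND},\mathrm{OR}\}$, $L=\{x_1,\dots,x_n\}$ and $\ell\ge n$. With the complete truth table, the number $T$ of iterations until RLS-GP finds a tree equivalent to the target $\andn$ or $\orn$ satisfies
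\[
E[T]\le540\,\ell n\ln^2(n+1)+7=O(\ell n\log^2n).
\]
\end{theorem}

\begin{proof}
Let $K=90\,\ell n\lambda$ and
\begin{equation}\label{eq:potential}
\Phi(X)=K\psi(X)+|X|+a(X)\cdot\mathbf 1_{\{|X|=\ell\}}.
\end{equation}
The first term never increases during a run. Fix a non-optimal tree $X$ and write $a=a(X)$. We claim that one iteration decreases $\Phi$ by at least $1/6$ in expectation.

\emph{Case 1: $|X|<\ell$.} For each top node and each $i$, the AND-insertion of $x_i$ at that node has probability at least $\frac13\cdot\frac12\cdot\frac1n\cdot\frac1{2\ell}$, and it is accepted. By Lemma~\ref{lem:progress}, the first term decreases in expectation by at least
\[
K\cdot\frac{a}{12\ell n}\cdot\frac1{5\lambda}=\frac{3a}2.
\]
The other two terms can grow only through an insertion, which has probability $1/3$. An insertion adds one leaf and at most two top nodes, so these terms grow by at most $1+(a+2)\le4a$ in total. The expected decrease of $\Phi$ is therefore at least $3a/2-4a/3\ge1/6$.

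\emph{Case 2: $|X|=\ell$.} Insertions are rejected, and substitutions change neither $|X|$ nor $a(X)$. Let $D$ be the set of non-root nodes whose deletion is accepted, and let $k_v$ be the number of leaves in the subtree at $v$. Each $v\in D$ is deleted with probability at least $1/(6\ell)$, and its deletion decreases $\Phi$ by at least $k_v+a$.

As AND and OR are monotone, deleting a child of an OR creates no new satisfying input, so every such child is in $D$. Their subtrees cover all leaves that are not top nodes, which gives $\sum_{v\in D}k_v\ge\ell-a$. Moreover, $D$ is not empty: if $X$ contains no OR, it is a conjunction of $\ell\ge n$ leaves on fewer than $n$ variables, and a repeated leaf can be deleted. The expected decrease of $\Phi$ is thus at least
\[
\frac1{6\ell}\sum_{v\in D}(k_v+a)\ge\frac{(\ell-a)+a}{6\ell}=\frac16.
\]

After the first iteration the tree is a single leaf, and $\Phi\le K\lambda+1$. Theorem~\ref{thm:drift} now gives $E[T]\le1+6(K\lambda+1)$, as required.
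\end{proof}

\section{Polynomially sized training sets}

We now let each iteration draw a fresh training set of $s$ independent uniform inputs, on which both parent and offspring are evaluated. The value $f(X)$ is then called the \emph{sampled error} of $X$. The \emph{generalisation error} of $X$ is the probability that it disagrees with the target on a uniform input. The run stops and returns the current tree at the end of the first iteration in which that tree has sampled error at most a threshold $A$. In particular, if the run continues, then the parent's sampled error exceeded $A$. (The proof below is unchanged if the stopping test is applied to the parent before selection.)

\begin{theorem}\label{thm:sampled}
Fix constants $c>0$ and $c'\ge2$. Let $F=\{\mathrm{AND},\mathrm{OR}\}$, $\ell\ge n$, $s=\lceil n^c\lg^2n\rceil$ and $A=c'\lg n$, and let $L$ be either $\{x_1,\dots,x_n\}$ or $\{x_1,\dots,x_n,\overline x_1,\dots,\overline x_n\}$. On both $\andn$ and $\orn$, with probability $1-O(\log^2(n)/n)$, RLS-GP stops within $O(\log n)$ iterations and returns a tree with generalisation error at most $n^{-c}$.
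\end{theorem}

Call a mutation \emph{harmful} if it inserts an OR or deletes a non-root node. We first show that a run is unlikely to accept a harmful mutation and then continue. In the absence of such mutations, the tree is a growing conjunction, and soon no sampled input satisfies it.

\begin{lemma}\label{lem:harmful}
Let $X$ be a tree without OR nodes whose leaves are literals on distinct variables. Let $X'$ arise from $X$ by a harmful mutation in which the inserted literal, if any, is on a new variable. Among $s$ independent uniform inputs, let $Z$ and $Z'$ be the numbers that satisfy $X$ and $X'$. Then
\[
\Pr[Z'\le Z\text{ and }Z>A]\le(2/3)^A.
\]
\end{lemma}

\begin{proof}
Write $X=R\wedge C$, where $C$ is the subtree at the mutated node and $R$ is the possibly empty conjunction of the other leaves. A uniform input satisfies $C$ with some probability $p\le1/2$. The offspring computes $R$ or $R\wedge(C\vee l)$, where $R$, $C$ and $l$ involve disjoint sets of variables. In both cases $X$ implies $X'$. An input conditioned to satisfy $X'$ satisfies $X$ with probability $p$ or $2p/(1+p)$ respectively, and both are at most $2/3$.

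Now reveal which of the $s$ inputs satisfy $X'$. The event in the lemma requires that there are more than $A$ of them and that all of them satisfy $X$. The inputs remain independent under this conditioning, so the probability is at most $(2/3)^A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampled}]
Let $N=\lceil12\ln(sn)\rceil=O(\log n)$. We may assume that $n$ is large enough for $N\le n$, so the size limit rejects nothing in the first $N$ iterations. We regard the literals, functions, operations and training sets of all $N$ iterations as drawn even if the run stops earlier.

\emph{Termination.} With probability at least $1-Ns2^{-n}$, none of the $N$ training sets contains the all-true input. The run then coincides, up to iteration $N$, with the run whose target is constantly false. We analyse the latter, in which the sampled error of a tree is the number of sampled inputs that satisfy it. With probability at least $1-N^2/n$, the $N$ literals drawn are on distinct variables. Fix any such sequence of literals; the other random choices are independent of it.

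Until a harmful mutation is accepted, the current tree is a conjunction of literals on distinct variables. Every AND-insertion is accepted and adds a leaf, and substitutions preserve the number of leaves. Hence, if the run continues beyond iteration $N$, one of the following two events occurs.
\begin{enumerate}
\item In some iteration before $N$, a harmful mutation is accepted for the first time, and the run continues. By Lemma~\ref{lem:harmful} and a union bound, this has probability at most
\[
N(2/3)^A\le N(4/9)^{\lg n}\le N/n.
\]
\item The parent in iteration $N$ is a conjunction of $1+B$ literals on distinct variables, where $B\sim\mathrm{Bin}(N-2,1/6)$ counts the AND-insertions drawn in iterations $2,\dots,N-1$, and one of the $s$ fresh inputs satisfies it. This has probability at most
\[
s\,E\bigl[2^{-1-B}\bigr]=\frac s2\Bigl(\frac{11}{12}\Bigr)^{N-2}\le s\,e^{-N/12}\le\frac1n.
\]
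\end{enumerate}
The original run therefore stops within $N$ iterations, except with probability at most $Ns2^{-n}+(N^2+N+1)/n=O(\log^2(n)/n)$.

\emph{Generalisation error.} We return to the original target. In each iteration, the training set is independent of the parent and the offspring. If one of these trees has generalisation error $\varepsilon>n^{-c}$, its sampled error is $Y\sim\mathrm{Bin}(s,\varepsilon)$, and Markov's inequality gives
\[
\Pr[Y\le A]\le2^A\,E\bigl[2^{-Y}\bigr]=n^{c'}(1-\varepsilon/2)^s\le n^{c'}e^{-(\lg^2n)/2}.
\]
At most $2N$ trees are evaluated in the first $N$ iterations. The probability that a tree with generalisation error above $n^{-c}$ is returned in this time is thus $n^{-\Omega(\log n)}$.
\end{proof}

\section{Conclusion}

Both guarantees of \citet{DLO23} follow from elementary arguments. With the complete truth table, additive drift suffices once the potential accounts for the tree size and the number of top nodes, and the bound then holds for every limit $\ell\ge n$. With sampled training sets, any threshold $c'\lg n$ with constant $c'\ge2$ ensures that a run which has not yet stopped sees enough errors to reject harmful mutations.

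The bound of Theorem~\ref{thm:complete} grows with $\ell$, so it does not settle their question about the runtime without a size limit. Nor do we address their conjecture that negated literals make the algorithm inefficient when the complete truth table is used.

\end{document}
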